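# Games on Social Networks: On the Complexity of Goyal's Problem for Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal asked whether the local public goods game on every network has a pure Nash equilibrium in which players with more neighbors earn at least as much as players with fewer. Kakhbod and Teneketzis found trees on which it does not, and left open which networks have such an equilibrium. We show that recognizing these networks is NP-complete already for trees of diameter at most eight, and that it takes polynomial time for trees of diameter at most seven. For arbitrary trees with $n$ players we solve the problem in time $2^{O(n^{3/4})}$. Under the Exponential Time Hypothesis it cannot be solved in time $2^{o(n^{3/4}/\log n)}$, so the exponent $3/4$ is then optimal.

## 1 Introduction-Motivation

In the model of Bramoullé and Kranton (2007), players collect information at a private cost and share it with their neighbors. Goyal (2007, pg. 39) asked whether some equilibrium always ranks the players' payoffs in accordance with their degrees. Galeotti et al. (2010) obtain rankings of this kind, under assumptions on beliefs, when players know only their own degrees. When the network is known, the answer is negative. Kakhbod and Teneketzis (2011) gave a class of trees of depth at least five with no such equilibrium, and left open the description of the networks for which the answer is positive.

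We study how hard this description is for trees. Trees are usually the tractable case. Their equilibria have a simple form (Pandit and Kulkarni (2016)), and the existence of equilibria in binary public goods games, which is NP-complete in general, can be decided on trees in polynomial time (Yu et al. (2020)). Hardness results are known for graphical games whose payoffs and side constraints are part of the input (Greco and Scarcello (2009)), and for other best-response rules on general graphs (Gilboa and Nisan (2022)). In Goyal's problem the game and the constraint are fixed, and the only input is an unweighted network. We show that comparisons between degrees suffice to make distant parts of a tree share information, and we determine, up to a logarithmic factor in the exponent and under a standard complexity hypothesis, how much difficulty this creates.

Section 2 contains the model and our results, and Section 3 some facts about equilibria on trees. Section 4 treats trees of small diameter. In Section 5 we construct the examples behind the running-time lower bound, and in Section 6 we give the algorithm. Section 7 discusses what remains open.

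## 2 The Model and the Recognition Problem

There are $n$ players, the nodes of an undirected network $\mathbf g$. Player $i$ has the set of neighbors $N_i(\mathbf g)$ and degree $d_i=|N_i(\mathbf g)|$. She chooses an effort $s_i$ from a compact interval $\mathbf S\subset\mathbb R_+$ and earns

$$\Pi_i(s|\mathbf g)=f(s_i+e_i)-\mathbf c\,s_i,\qquad e_i:=\sum_{j\in N_i(\mathbf g)}s_j. \tag{1}$$

We call $e_i$ the *income* of $i$. Here $f(0)=0$, $f'>0$, $f''<0$, and $f'(\delta)=\mathbf c$ for some $\delta>0$ with $[0,\delta]\subseteq\mathbf S$. We choose the unit of effort so that $\delta=1$. Let $PNE_{\mathbf g}$ be the set of pure Nash equilibria, and let

$$PNE^+_{\mathbf g}=\{s\in PNE_{\mathbf g}:\ d_i<d_j\Rightarrow \Pi_i(s|\mathbf g)\le\Pi_j(s|\mathbf g)\ \text{ for all } i,j\}. \tag{2}$$

**The Recognition Problem:** *Given $\mathbf g$, decide whether $PNE^+_{\mathbf g}$ is nonempty.*

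Our first result locates the diameter at which counterexamples appear and the diameter at which they become hard to recognize.

**Theorem 1.**

- *(i) Every tree of diameter at most 3 has $PNE^+_{\mathbf g}\ne\emptyset$. Some tree of diameter 4 has $PNE^+_{\mathbf g}=\emptyset$.*
- *(ii) For trees of diameter at most 7, the Recognition Problem is solvable in polynomial time.*
- *(iii) For trees of diameter at most 8, it is NP-complete.*

The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{\varepsilon N})$. It implies that 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ (Impagliazzo, Paturi and Zane (2001)).

**Theorem 2.** *Consider the Recognition Problem for trees with $n$ nodes.*

- *(i) Under ETH, it cannot be solved in time $2^{o(n^{3/4}/\log n)}$.*
- *(ii) It can be solved in time $2^{O(n^{3/4})}$, and in time $n^{O(k^2)}$ if the tree has $k$ distinct degrees.*

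## 3 Preliminaries

We use the standard description of equilibria.

**Theorem 3 (Bramoullé and Kranton (2007); Goyal (2007), pg. 35).** *A profile $s$ belongs to $PNE_{\mathbf g}$ if and only if*

$$s_i=\max\{0,1-e_i\}\quad\text{for every } i. \tag{3}$$

Call $i$ *active* if $s_i>0$. At an equilibrium $s_i+e_i\ge1$, with equality for active players, and $i$ is active exactly when $e_i<1$. The payoff of $i$ is $f(1)-\mathbf c+\mathbf c\,e_i$ if $e_i\le1$, and $f(e_i)$ otherwise. This is strictly increasing in $e_i$. Hence an equilibrium belongs to $PNE^+_{\mathbf g}$ if and only if

$$d_i<d_j\ \Rightarrow\ e_i\le e_j\quad\text{for all } i,j. \tag{4}$$

In particular, the problem does not depend on $f$ or $\mathbf c$.

A *hub* is a node adjacent to at least two leaves. A *leg at $v$* is a path $v,u,\ell$ with $d_u=2$ and $d_\ell=1$. In the next lemma, part (a) is due to Pandit and Kulkarni (2016), and part (b) is Lemma 2 of Kakhbod and Teneketzis (2011). We include the short proofs.

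**Lemma 4.** *Let $\mathbf g$ be a tree and $s\in PNE^+_{\mathbf g}$.*

- *(a) Each component of the subgraph induced by the active nodes is a single node with effort 1 or a pair whose efforts add up to 1.*
- *(b) If $j$ is active and $d_i<d_j$, then $i$ is active.*
- *(c) Every hub is inactive, and its leaves exert effort 1.*
- *(d) If $v,u,\ell$ is a leg, then $\ell$ is active. If also $d_v\ge3$, then $v$ is inactive.*

**Proof:** (a) Suppose that a component has at least three nodes. Let $u$ be a leaf of that component and $v$ its active neighbor. Then $v$ has another active neighbor, so $1=s_u+s_v<s_v+e_v=1$, which is impossible. The efforts in smaller components follow from (3).

(b) By (4), $e_i\le e_j<1$.

(c) If a hub exerts $x$, each of its leaves exerts $1-x$. If $x>0$, then $1\ge x+2(1-x)$, so $x=1$. The leaves are then inactive, contrary to (b).

(d) One of $u,\ell$ is active, so $\ell$ is active by (b). If $v$ were active with $d_v\ge3$, then $u$ would be active by (b), contrary to (a). $\Box$

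If all outside neighbors of a set of nodes are inactive, then (3) on that set is the equilibrium condition of the induced network. We apply this to short paths.

**Lemma 5.** *The equilibria of the paths with two, three and five nodes are, respectively:*

- *$(y,1-y)$ with $0\le y\le1$;*
- *$(1,0,1)$ and $(0,1,0)$;*
- *$(1,0,1,0,1)$, and $(y,1-y,0,1-y',y')$ with $y,y'\ge0$ and $y+y'\le1$.*

**Proof:** All listed profiles satisfy (3). In any equilibrium, the efforts of a leaf and its neighbor add up to 1. This settles two nodes. For three nodes, a middle effort $x>0$ requires $x+2(1-x)=1$, so $x=1$. For five nodes, if $s_3>0$ then $s_2+e_2>1$ and $s_4+e_4>1$, so $s_2=s_4=0$ and the other efforts are 1. If $s_3=0$, then $s_2+s_4\ge1$, that is, $s_1+s_5\le1$. $\Box$

## 4 Trees of Small Diameter

**Proof of Theorem 1(i):** With at most two nodes, all degrees are equal. Any other tree of diameter at most 3 is a star or a double star. Let the leaves exert 1 and the centers 0. This is an equilibrium in which the leaves have income 0. In a double star each center $i$ has income $d_i-1$. Thus (4) holds.

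Now take a root $r$ with a leg $r,u,\ell$ and two further children, each of which has two leaves. This tree has nine nodes, depth 2 and diameter 4. Suppose that $s\in PNE^+_{\mathbf g}$. By Lemma 4(c) and (d), the root and its two hub children are inactive. Hence $s_u=1$ and $s_\ell=0$, contrary to Lemma 4(d). $\Box$

**Proof of Theorem 1(ii):** Assume $n\ge2$. There is a link $rr'$ such that every node is within distance 3 of $\{r,r'\}$. Call this distance the *level* of the node. For each set $A$ of at most four nodes, let $Z_A$ consist of

- all hubs,
- all nodes of degree at least 3 that have a leg, and
- all nodes outside $A$ that belong to $\{r,r'\}$ or have a neighbor in $A$.

Call $A$ *admissible* if every component of $\mathbf g-Z_A$ has at most two nodes or is a leg of $\mathbf g$. For admissible $A$, consider the following linear conditions on $s\ge0$: condition (4) holds; $s_i=0$ and $e_i\ge1$ for $i\in Z_A$; the efforts add up to 1 on each component with at most two nodes; and they equal $(1,0,1)$ on each remaining component. Every solution belongs to $PNE^+_{\mathbf g}$. There are $O(n^4)$ such linear programs, so it suffices to show that every $s\in PNE^+_{\mathbf g}$ solves one of them.

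Let $A$ be the union of the active components of $s$ that meet $\{r,r'\}$. By Lemma 4, $|A|\le4$ and $s$ vanishes on $Z_A$. Let $C$ be a component of $\mathbf g-Z_A$. If $C$ meets $A$, then $C\subseteq A$, so $|C|\le2$ by Lemma 4(a).

Otherwise $C$ avoids $r$ and $r'$, and has a unique node $v$ of least level. A node of level 2 in $C$ has only leaves as children and is not a hub, so it has at most one child. There are three cases.

- **Case 1:** $v$ has level at least 2. Then $|C|\le2$.
- **Case 2:** $v$ has level 1 and all its children in $C$ are leaves. Since $v$ is not a hub, $|C|\le2$.
- **Case 3:** $v$ has level 1 and a child in $C$ that is not a leaf. This child is the middle node of a leg at $v$. Since $v\notin Z_A$, we have $d_v=2$, and $C$ is contained in that leg.

Thus $A$ is admissible. By Lemmas 4(d) and 5, $s$ solves its linear program. $\Box$

**Proof of Theorem 1(iii):** The problem is in NP. One guesses the nodes at which $s_i+e_i=1$, requires $s_i=0$ and $e_i\ge1$ at the other nodes, adds (4) and $s\ge0$, and solves a linear program.

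For hardness we reduce from Vertex Cover, which is NP-complete (Karp (1972)). Let $H$ be a graph with vertices $1,\dots,p$ and edges numbered $1,\dots,q$, and let $0\le\kappa\le p$. The question is whether at most $\kappa$ vertices meet every edge. Put $D=p+2$ and $L=D+2q$. To give a node a *pad* means to give it a new child that has $D-1$ leaves. Build a tree as follows.

1. The root $r$ has $L$ leaves and further children $h,b_1,\dots,b_p$.
2. The node $h$ has $L+\kappa$ leaves and $p+1$ pads.
3. Each $b_i$ has children $a_i$ and $a_i'$.
4. If the $m$-th edge is $\{i,j\}$ with $i<j$, then $a_i$ has a child $u_m$ and $b_j$ has a child $v_m$. Each of $u_m,v_m$ has $D+2m-2$ leaves, and $v_m$ also has one pad.
5. Pads are added to every $a_i,b_i,a_i'$ until its degree is $D$.

The tree has polynomial size and depth at most 4, hence diameter at most 8.

Apart from the nodes $a_i,b_i,a_i'$, every node is a hub or a leaf of a hub. By Lemmas 4(c) and 5, in every member of $PNE^+_{\mathbf g}$ the hubs exert 0, the leaves exert 1, and

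$$(s_{a_i},s_{b_i},s_{a_i'})=(1-x_i,\ x_i,\ 1-x_i)\quad\text{with } x_i\in\{0,1\}.$$

Conversely, each $x\in\{0,1\}^p$ gives an equilibrium in this way. Its degrees and incomes are as follows, where $\{i,j\}$ is the $m$-th edge and $i<j$.

| Node | Degree | Income |
|---|---|---|
| leaves | $1$ | $0$ |
| pads and the nodes of step 5 | $D$ | at most $D$ |
| $u_m$ | $D+2m-1$ | $D+2m-2+(1-x_i)$ |
| $v_m$ | $D+2m$ | $D+2m-2+x_j$ |
| $r$ | $L+p+1$ | $L+x_1+\dots+x_p$ |
| $h$ | $L+\kappa+p+2$ | $L+\kappa$ |

Condition (4) can fail only for a pair $u_m,v_m$ or for the pair $r,h$. For these pairs it reads $x_i+x_j\ge1$ and $x_1+\dots+x_p\le\kappa$. Hence $PNE^+_{\mathbf g}\neq\emptyset$ exactly when $H$ has a vertex cover of size at most $\kappa$. $\Box$

**Remark 6.** The smallest tree with $PNE^+_{\mathbf g}=\emptyset$ has eight nodes. Take a center with three arms of lengths $2,2,3$. By Lemmas 4(d) and 5, the center is inactive and the long arm plays $(1,0,1)$. Its two nodes of degree 2 have incomes 0 and 2. By (4) every leaf then has income 0, so the center has income $1<2$, contrary to (4).

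For a tree with three to seven nodes, let a maximal independent set containing all the leaves exert 1, and let the other nodes exert 0. Leaves have income 0 and nodes of degree 2 have income at most 2. This settles paths, and trees whose only node of degree at least 3 is a hub. Apart from double stars, five trees remain: the two obtained by subdividing one link of the double star with center degrees $3,3$, and those with three arms of lengths $(1,2,2)$, $(1,2,3)$ and $(2,2,2)$. The same profile satisfies (4) in the first four. In the last, let the center exert 0 and all others $1/2$.

## 5 A Family of Hard Examples

We now prove Theorem 2(i). A tree with $n$ nodes has room for about $\sqrt n$ distinct degrees. We force all nodes of a given degree to have the same income, and we store about $n^{1/4}$ bits in the fractional part of that income.

We pass through an auxiliary problem. Let $z_1,\dots,z_K$ be real variables and put $z_0=1$. A *form* is a nonempty sum $z_{i_1}+\dots+z_{i_r}$, with repetitions allowed. Its *cost* is $\sum_l(1+i_l)$. A *system* is a list of equations of the two types

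$$A=C\qquad\text{and}\qquad b_1A_1+\dots+b_rA_r=C,$$

where $A,A_l,C$ are forms and the $b_l\in\{0,1\}$ are unknowns private to their equation. A vector $z\in[0,1]^K$ is a *solution* if every form in the system has value at most 1 and each equation holds for some choice of its $b_l$. The cost of a system is the total cost of all occurrences of forms in it.

**Lemma 7.** *From a system with $K$ variables and cost $W$ one can construct, in time polynomial in $K+W$, a tree $\mathbf g$ with $O(K^2+W)$ nodes such that $PNE^+_{\mathbf g}\ne\emptyset$ if and only if the system has a solution.*

**Proof:** We proceed in three steps.

**Step 1: from the system to a circuit.** A *circuit* is a forest of maximum degree at most 3. Each edge is *short* or *long*, and each vertex has a *demand* from among $0,1,2,z_i,1-z_i$ $(1\le i\le K)$. Given $z\in[0,1]^K$, a *supply* assigns amounts $y,y'\in[0,1]$ to the two ends of each edge so that

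$$y+y'=1\ \ \text{(short edge)},\qquad y+y'\le1\ \text{ or }\ y=y'=1\ \ \text{(long edge)}, \tag{5}$$

and so that the amounts at each vertex add up to its demand.

A *gadget* is a connected circuit with one dangling short edge. Its *outputs* are the amounts that supplies can assign to the free end of this edge. To *feed* a gadget to a vertex means to attach the free end of a fresh copy to that vertex. We use three kinds of gadgets.

- *Sources.* For $\tau\in\{0,1,z_i,1-z_i\}$, a single vertex with demand $1-\tau$ has the unique output $\tau$.

- *Adders.* Feed two gadgets to a vertex that carries the dangling edge, and let them deliver $y$ and $y'$. If the vertex has demand 1, the output is $y+y'$, provided that this is at most 1. If it has demand 2, the output is $y+y'-1$, provided that this is at least 0. For a form $A$ with value $a$, adders of the first kind give a gadget $[A]$ with unique output $a$. Adders of the second kind give a gadget $[1-A]$ with unique output $1-a$. If $a>1$, neither has any output.

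- *Selectors.* Take a path $o,p,q$ with two long edges and demands $0,2,2$. Feed $[1-A]$ to $p$ and $[A]$ to $q$, and attach the dangling edge to $q$. Suppose $a\le1$. The edge $op$ can deliver any amount in $[0,1]$ to $p$. So the possible amounts at the $p$-end of $pq$ form the interval $[a,1]$. By (5), the possible amounts $y'$ at its $q$-end form the set $[0,1-a]\cup\{1\}$. The output is $a+y'-1$, which must be nonnegative. Hence the outputs are exactly $0$ and $a$.

For an equation $\sum_l b_lA_l=C$, combine selectors for the $A_l$ by adders of demand 1. For an equation $A=C$, take $[A]$. In either case, feed the resulting gadget and $[1-C]$ to a new vertex with demand 1 and no other edge. When the equation holds and $C$ has value at most 1, all partial sums on its left side are at most 1. So the disjoint union of these circuits has a supply exactly when $z$ is a solution. It has $O(W)$ vertices. Each occurrence of $z_i$ in the system gives rise to at most two vertices with demand $z_i$ or $1-z_i$.

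**Step 2: from the circuit to a tree.** Give a circuit vertex *rank* $0$ if its demand is constant, rank $2i-1$ if its demand is $z_i$, and rank $2i$ if its demand is $1-z_i$. For each $\rho=0,\dots,2K$, add two new vertices $L_\rho,U_\rho$ of rank $\rho$. For each $i\geq1$, add short edges $L_{2i-1}L_{2i}$ and $U_{2i-1}U_{2i}$. Call all the vertices so far *main*. Then do the following.

1. Subdivide each short edge by two new nodes and each long edge by five.
2. Choose one main vertex in each component, and join the chosen vertices by a path of ordinary links. Main vertices now have degree at most 5.
3. Give each circuit vertex with constant demand $m$ exactly $4-m$ leaves. Give every other main vertex of rank $\rho$ exactly $\rho+4$ leaves.
4. Attach pads, which here are nodes with two leaves, until $L_\rho$ has degree $3\rho+9$, each circuit vertex of rank $\rho$ has degree $3\rho+10$, and $U_\rho$ has degree $3\rho+11$.

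The result is a tree $\mathbf g$. A main vertex of rank $\rho$ accounts for $O(\rho+1)$ nodes, so there are $O(K^2+W)$ nodes in all.

**Step 3: equivalence.** Let $s\in PNE^+_{\mathbf g}$. The main vertices and pads are hubs, so they are inactive and all leaves exert 1. By Lemma 5, the efforts of the two end nodes of each subdividing path satisfy (5). Take these efforts as the amounts.

For a main vertex $v$ of rank $\rho$, put $\sigma(v)=e_v-\rho-4$. Then $\sigma(L_0)=\sigma(U_0)=0$, and

$$\sigma(L_{2i-1})+\sigma(L_{2i})=1=\sigma(U_{2i-1})+\sigma(U_{2i}). \tag{6}$$

By (4), $\sigma(L_\rho)\le\sigma(U_\rho)$ for every $\rho$, so (6) forces equality. Put $z_i=\sigma(L_{2i-1})\in[0,1]$. The degree of a circuit vertex $v$ of rank $\rho$ lies strictly between those of $L_\rho$ and $U_\rho$. Hence $\sigma(v)$ equals $0$, $z_i$ or $1-z_i$ according as $\rho$ is $0$, $2i-1$ or $2i$. In each case the amounts at $v$ add up to its demand. Thus $z$ is a solution.

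Conversely, take a solution $z$ and a supply. On the added short edges, give $z_i$ to $L_{2i-1}$ and $U_{2i-1}$, and $1-z_i$ to $L_{2i}$ and $U_{2i}$. Realize all amounts by equilibria of the subdividing paths, using Lemma 5. Let the hubs exert 0 and the leaves 1. This profile satisfies (3).

The leaves have income 0, the nodes of degree 2 have income at most 2, and the pads have degree 3 and income 2. All main vertices of rank $\rho$ have the same income, which lies in $[\rho+4,\rho+5]$. Hence (4) holds. $\Box$

Next we pack a formula into a system of small cost. Two classical devices are used: sorting, to make consistency checks local (see Gurevich and Shelah (1989)), and the encoding of several equations in the digits of one subset-sum equation (Karp (1972)).

**Lemma 8.** *Let $\varphi$ be a 3-CNF formula with $M\ge2$ clauses, and put $w=3\lceil(M\log_2 M)^{1/3}\rceil$. One can construct in polynomial time a system with $O(w^2)$ variables and cost $O(w^4)$ that has a solution if and only if $\varphi$ is satisfiable.*

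**Proof:** We may assume that each clause has exactly three literals, possibly repeated, and that the variables of $\varphi$ are numbered by integers in $[0,3M)$.

**Step 1: sorting.** Let list $0$ consist of the $3M$ occurrences of literals, clause by clause. Put $T=\lceil\log_2 3M\rceil$. For $t=1,\dots,T$, form list $t$ from list $t-1$ as follows. Its *front part* consists of the occurrences whose variable has $t$-th least significant binary digit $0$, and its *rear part* consists of the others. The order within each part is preserved. This is radix sort, so the occurrences of each variable are consecutive in list $T$.

Introduce a bit $x_{t,o}$ for each list $t$ and each occurrence $o$. It stands for the truth value of the literal. Cut each list into consecutive *blocks* of $w$ bits, the last possibly shorter. There are $(T+1)\lceil3M/w\rceil=O(w^2)$ blocks. Impose the following requirements, where $u,u'$ always denote fresh auxiliary bits.

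- For a clause with occurrences $o,o',o''$, require $x_{0,o}+x_{0,o'}+x_{0,o''}+u+u'=3$.
- For $t<T$ and each $o$, require $x_{t,o}=x_{t+1,o}$.
- If $o'$ immediately follows $o$ in list $T$ and has the same variable, require $x_{T,o}=x_{T,o'}$ when the signs agree, and $x_{T,o}+x_{T,o'}=1$ otherwise.

These requirements can be met exactly when $\varphi$ is satisfiable. Assign each of them to the block of its first-named bit. Then rewrite each equality $x=x'$ as $x+u=1$ and $x'+u=1$. Each block now has at most $3w$ *conditions*. A condition $E$ says that a sum of at most five distinct bits equals some $r_E\in\{1,3\}$. Each auxiliary bit occurs in the conditions of only one block.

**Step 2: digit positions.** Let $\Gamma(\beta)$ consist of the block $\beta$ and the blocks whose bits occur in its conditions. No clause is split between blocks, since $3$ divides $w$. If $\beta$ is in list $T$, then $\Gamma(\beta)$ contains at most $\beta$ and the next block. If $\beta$ is in list $t<T$, its occurrences fill at most two intervals of list $t+1$, one in each part. Each interval meets at most two blocks, which are consecutive. Thus $|\Gamma(\beta)|\le5$.

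Color each block by the parity of its list, the parity of its position in the list, and whether it lies in the front part, lies in the rear part, or meets both. (Treat all of list $0$ as front.) At most one block in a list meets both parts. By the preceding paragraph, the blocks in any $\Gamma(\beta)$ therefore have distinct colors.

Number the colors $0,\dots,11$. Give the $j$-th bit $x$ of a block of color $\gamma$ the *place* $\nu(x)=\gamma w+j$. Give the conditions $E$ of each block distinct places $\nu(E)\in\{12w+1,\dots,15w\}$.

**Step 3: the system.** The variables are $z_1,\dots,z_{15w}$, followed by one variable $Z_\beta$ for each block. Let $X_\beta$ consist of all bits of the blocks in $\Gamma(\beta)$ and the auxiliary bits in the conditions of $\beta$. For $x\in X_\beta$, let $A_{\beta,x}$ be the sum of $z_{\nu(E)}$ over the conditions $E$ of $\beta$ that contain $x$, plus $z_{\nu(x)}$ if $x$ is not auxiliary. The equations are

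$$8z_j=z_{j-1}\qquad(1\le j\le15w), \tag{7}$$

and, for every block $\beta$,

$$\sum_{x\in\beta}b_x\,z_{\nu(x)}=Z_\beta, \tag{8}$$

$$\sum_{x\in X_\beta}b'_x\,A_{\beta,x}=\sum_{\beta'\in\Gamma(\beta)}Z_{\beta'}+\sum_{E\text{ of }\beta}r_E\,z_{\nu(E)}. \tag{9}$$

Equations (7) say that $z_j=8^{-j}$. Equation (8) says that the base-8 digits of $Z_\beta$ encode an assignment to the bits of $\beta$.

Each side of (9) is then a combination of powers $8^{-j}$ with integer coefficients between 0 and 5. So the two sides are equal exactly when their coefficients agree. Since the blocks in $\Gamma(\beta)$ have distinct colors, agreement at the places up to $12w$ says that each non-auxiliary $b'_x$ equals the encoded value of $x$. Agreement at the other places says that the conditions of $\beta$ hold. When (7) and (8) hold, every form in the system has value at most 1. Hence the system has a solution exactly when $\varphi$ is satisfiable.

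There are $O(w^2)$ variables, and equations (7) cost $O(w^2)$ in total. Each of the $O(w^2)$ equations (8) and (9) has $O(w)$ terms of index at most $15w$ and at most five terms of larger index. It therefore costs $O(w^2)$, and the total cost is $O(w^4)$. $\Box$

**Proof of Theorem 2(i):** Lemmas 7 and 8 turn a formula with $M$ clauses, in polynomial time, into an equivalent instance on a tree with $n=O((M\log M)^{4/3})$ nodes. Then $n^{3/4}/\log n=O(M)$. An algorithm with running time $2^{o(n^{3/4}/\log n)}$ would decide 3-SAT in time $2^{o(M)}$, contrary to ETH. $\Box$

## 6 An Algorithm

Let $\mathbf g$ be a tree with $n\ge3$ nodes and $k$ distinct degrees. Let $j(i)$ be the position of $d_i$ among these degrees in increasing order, so that $j(i)\le d_i$. Since $\sum_i d_i<2n$, we have $k\le2\sqrt n$. Condition (4) holds exactly when there are *thresholds* $t=(t_1,\dots,t_{k-1})$ with

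$$t_{j(i)-1}\le e_i\le t_{j(i)}\quad\text{for every } i, \tag{10}$$

where bounds with index $0$ or $k$ are omitted. Once $t$ is fixed, all conditions are local. The main task is to show that few vectors $t$ need to be tried.

An *expression* is a function $F=\alpha_0+\sum_{j=1}^{k-1}\alpha_jt_j$ with integer coefficients. Its *weight* is $\|F\|=|\alpha_0|+\sum_j j|\alpha_j|$.

**Lemma 9.** *If $PNE^+_{\mathbf g}\neq\emptyset$, there is an $s^*\in PNE^+_{\mathbf g}$ with thresholds $t^*$ such that*

- *(a) each $s_i^*$ is the value at $t^*$ of an expression of weight at most $5n$;*
- *(b) $t^*$ is the unique common zero of $k-1$ expressions whose weights add up to at most $16n$.*

**Proof:** Fix a member of $PNE^+_{\mathbf g}$ and apply Lemma 4(a). Keep its inactive nodes at effort 0 and its single active nodes at effort 1. Give each active pair $\pi$ the variable efforts $x_\pi$ and $1-x_\pi$.

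Let $Q$ be the set of $(x,t)$ satisfying (10), together with $e_i\ge1$ for the inactive nodes and $e_i\le1$ for the nodes in pairs. The last conditions say that $0\le x_\pi\le1$. Every point of $Q$ gives a member of $PNE^+_{\mathbf g}$. The polyhedron $Q$ is nonempty, and it is bounded because each threshold lies between two incomes. Let $(x^*,t^*)$ be a vertex of $Q$, and $s^*$ the corresponding profile. The vertex is the unique solution of the constraints that are tight at it.

Each tight constraint has the form $e_i=\tau$ with $\tau\in\{1,t_{j(i)-1},t_{j(i)}\}$, so $\|\tau\|\le d_i$. At each node that has a tight constraint, keep one of them, $e_i=\tau$, and call it *open*. Replace each of the at most two others, $e_i=\tau'$, by the *closed* equation $\tau-\tau'=0$.

A pair meets $N_i(\mathbf g)$ in at most one node. So the open equation of $i$ reads

$$\sum_{\pi\text{ meeting }N_i(\mathbf g)}\pm x_\pi=F,\qquad\|F\|\le2d_i.$$

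The weight of an equation is the weight of the expression in it. The open equations weigh at most $4n$ in total, and the closed equations at most $8n$.

(a) By uniqueness, the coefficient matrix of $x$ in the open equations has full column rank. Its nonzero entries are $\pm1$, and the bipartite graph of these entries is a forest. Indeed, the rows of active nodes have at most one nonzero entry. The entries in the rows of inactive nodes correspond to distinct links of the tree obtained by contracting each pair.

A forest has at most one perfect matching, so every minor of the matrix is $0$ or $\pm1$. By Cramer's rule, each $x^*_\pi$ is a combination of the right-hand sides with coefficients $0,\pm1$. Thus $x_\pi^*$ and $1-x_\pi^*$ are values of expressions of weight at most $4n+1\le5n$.

(b) Root the tree, and eliminate the variables $x_\pi$ in order of decreasing depth of the upper node of $\pi$. We maintain two properties. First, each node owns at most one open equation, and the pairs occurring in it meet the node's neighborhood and have coefficients $\pm1$. Second, the remaining coordinates of $(x^*,t^*)$ are the unique solution of the current equations.

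When the turn of $\pi$ comes, an equation containing $x_\pi$ is owned by a node of $\pi$, by a child of such a node, or by the parent $v$ of the upper node of $\pi$. Call the equations of the first two kinds *lower*. They contain no other variable $x_{\pi'}$. This is because no other pair is adjacent to $\pi$, while any other pair adjacent to a child is deeper and has been eliminated. So the lower equations can be written as $x_\pi=F_1,\dots,x_\pi=F_m$, with $F_1$ of least weight.

- **Case 1:** $m=0$. By uniqueness, $x_\pi$ occurs in the equation of $v$, and it occurs nowhere else. Delete this equation.
- **Case 2:** $m\ge1$. Substitute $F_1$ for $x_\pi$ in the equation of $v$, if there is one. Replace the lower equations by the closed equations $F_l-F_1=0$ for $2\le l\le m$. The open weight falls by at least $\sum_{l\ge2}\|F_l\|$, and the closed weight rises by at most twice this sum.

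In both cases the new solution set is the projection of the old one, so both properties persist. Moreover, the closed weight plus twice the open weight does not increase. Initially this quantity is at most $16n$. At the end we have equations in $t$ alone, of total weight at most $16n$, whose unique solution is $t^*$. Choose $k-1$ independent ones. $\Box$

**Proof of Theorem 2(ii):** We first count the lists of $k-1$ expressions of total weight at most $16n$. Their number is at most $(32n+1)^{k^2}$. For every $\lambda>0$, it is also at most

$$\exp(16n\lambda)\Big(\sum_F\exp(-\lambda\|F\|)\Big)^{k-1}.$$

Put $\theta_j=\sum_{\alpha\in\mathbb Z}\exp(-\lambda j|\alpha|)=\dfrac{1+\exp(-\lambda j)}{1-\exp(-\lambda j)}$. The sum over $F$ equals $\theta_1\prod_{j=1}^{k-1}\theta_j\le\big(\prod_{j\ge1}\theta_j\big)^2$, and

$$\sum_{j\ge1}\ln\theta_j=\sum_{m\text{ odd}}\frac{2}{m(\exp(\lambda m)-1)}\le\frac{\pi^2}{4\lambda}.$$

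Hence there are at most $\exp(16n\lambda+5k/\lambda)$ lists. With $\lambda=\sqrt{k/n}$, this is $\exp(21\sqrt{kn})=2^{O(n^{3/4})}$. The lists can be enumerated with polynomial delay by choosing the coefficients one at a time within the remaining weight.

For each list with a unique common zero $t$, we run a dynamic program of the usual kind for games on trees (Kearns, Littman and Singh (2001)). Let $X$ be the set of values at $t$ of expressions of weight at most $5n^2$. It consists of at most $(10n^2+1)^k$ rational numbers of polynomial bit length.

Root the tree. For $y,y'\in X$, which stand for the efforts of a node $i$ and of its parent, call $(y,y')$ *feasible at $i$* if the children of $i$ can be given values $y_1,\dots,y_m\in X$ such that

- $(y_l,y)$ is feasible at the $l$-th child and $y_1+\dots+y_l\in X$, for every $l$;
- $s_i=y$ and $e_i=y'+y_1+\dots+y_m$ satisfy (3) and (10) at $i$.

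We compute the feasible pairs from the leaves upward, updating the set of attainable partial sums one child at a time. This takes time polynomial in $n$ and $|X|$, that is, $n^{O(k)}$. We accept if, for some list, a pair $(y,0)$ is feasible at the root.

If we accept, the chosen values form a member of $PNE^+_{\mathbf g}$. Conversely, if $PNE^+_{\mathbf g}\ne\emptyset$, then by Lemma 9(b) we try $t^*$. For this vector, Lemma 9(a) shows that $X$ contains every sum of efforts of distinct nodes in $s^*$, so we accept. Since $n^{O(k)}\le2^{O(\sqrt n\log n)}$, both time bounds follow. $\Box$

## 7 Conclusion/Discussion

In terms of depth, Theorem 1 says the following about rooted trees.

- (i) At depth one, Goyal's question always has a positive answer.
- (ii) Counterexamples appear at depth two, and up to depth three they can be recognized in polynomial time.
- (iii) Once depth four is allowed, recognition is NP-complete.

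Consequently, unless $\mathrm{NP}=\mathrm{coNP}$, no family of obstructions that can be verified in polynomial time accounts for all counterexamples, even among trees of depth at most four. In this sense the classification left open by Kakhbod and Teneketzis has no simple answer. The difficulty on trees comes from having many different degrees, since by Theorem 2(ii) trees of bounded degree can be handled in polynomial time.

Two questions remain. The exponents in the two parts of Theorem 2 differ by a factor $\log n$, which comes from the sorting in Lemma 8, and we do not know whether it can be removed. Also, the trees of Section 5 have unbounded diameter, and we have not determined the optimal running time for a fixed diameter of eight or more.
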